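# A SHORT PROOF OF POLYAK'S THEOREM ON THE LOCAL CONVERGENCE OF THE HEAVY BALL METHOD

Claude

*Autonomous unpublished manuscript*

Let $P$ be the gradient of a functional $f$ on a real Hilbert space $H$. To solve the equation $P(x)=0$, Polyak [1] studied the heavy ball method and its continuous counterpart,

$$x^{n+1}=x^n-\alpha P(x^n)+\beta(x^n-x^{n-1}), \tag{1}$$

$$\ddot x=\alpha_1\dot x+\alpha_2P(x), \tag{2}$$

and compared them with the gradient methods

$$x^{n+1}=x^n-\alpha P(x^n), \tag{3}$$

$$\dot x=\alpha P(x). \tag{4}$$

His main result ([1], Theorem 9) gives the rates of all four methods near a solution $x^*$ at which $mI\le P'(x^*)\le MI$, $m>0$. For (2) and (4) the derivative $P'$ is also assumed to exist and be bounded near $x^*$. In particular, the inertial term lowers the best local ratio of convergence from $(M-m)/(M+m)$ to $(\sqrt M-\sqrt m)/(\sqrt M+\sqrt m)$.

The proof in [1] passes through general theorems on $k$-step methods in Banach space, which we neither use nor reprove. They rest on commutative normed rings, operator determinants and the spectral radius formula. The usual shorter proof, in finite dimension, splits the linearized method into $2\times2$ blocks, finds their eigenvalues and applies the spectral radius formula (see [2] for quadratics, and [3], §6.1). The nonlinear term is then handled by Gronwall's inequality or by a norm adapted to the spectral radius (see [4], Lemma 3.3, and [5], Proposition 7). The spectral radius formula can be replaced by Chebyshev polynomials ([6], Theorem B.2) or, when the eigenvalues are not real, by explicit diagonalization [7]. These arguments still need the spectral decomposition of $P'(x^*)$.

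The proof below uses no spectral theory. For each ratio larger than the asserted one we write down a norm in which a single linearized step contracts by that ratio, and we verify this by completing a square. The same calculation covers real, complex and repeated characteristic roots, in any dimension. It gives all five statements of Polyak's theorem, for the whole range of parameters and with the same rates.

The ingredients are classical. The quadratic form in Lemma 1, and the division of the iterates by a geometric progression, belong to Samarskii's stability theory of three-level difference schemes [8, 9]. The shift in Lemma 2 is familiar for damped systems (see [10]). Lemma 3 is the standard argument of Lyapunov and Ostrowski (see [11], §10.1). Related energies for the heavy ball, with particular choices of parameters, were used by Orvieto [12, 13]. Our contribution is to assemble these ideas into a complete elementary proof, using the fact that the conditions for the energy to be positive and decreasing give exactly Polyak's rates.

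## 1. The contraction of two-step methods

All linear operators are bounded. Elements of $H\times H$ are written $X=[u,v]$, with $\|X\|^2=\|u\|^2+\|v\|^2$. A norm or scalar product is called *equivalent* if it defines the original topology.

**Lemma 1.** *Let $B$ be self-adjoint, $q>0$, $0\le\beta\le q^2$ and $\|B\|<q+\beta/q$. Then the operator $T[u,v]=[Bu-\beta v,\,u]$ satisfies $|TX|\le q|X|$ in some equivalent norm.*

*Proof.* Put $K=B/(q+\beta/q)$ and

$$E(u,v)=\|u\|^2-2(Ku,v)+\|v\|^2=\|v-Ku\|^2+\|u\|^2-\|Ku\|^2. \tag{5}$$

The first expression is symmetric in $u,v$ and lies between $(1\mp\|K\|)(\|u\|^2+\|v\|^2)$. Since $\|K\|<1$, the formula $|[u,v]|^2=E(u,qv)$ defines an equivalent norm. For $w=Bu-\beta v$ we have

$$\frac wq-Ku=-\frac{\beta}{q^2}\,(qv-Ku).$$

As $\beta/q^2\le1$, the second expression in (5) gives $E(u,w/q)\le E(u,qv)$. By symmetry,

$$|T[u,v]|^2=E(w,qu)=q^2E(u,w/q)\le q^2\,|[u,v]|^2. \qquad\blacksquare$$

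*Note.* The step reflects $qv$ in the minimum point $Ku$ of $E(u,\cdot)$ and multiplies its distance from that point by $\beta/q^2$. It is thus a step of over-relaxation for $E$. The connection between two-step methods and over-relaxation goes back to Golub and Varga [14].

**Lemma 2.** *Let $A$ be self-adjoint and $r\ge\alpha_1/2$, and let $D=(r^2-\alpha_1r)I-\alpha_2A$ satisfy $D\ge cI$ for some $c>0$. Then the operator $T[x,v]=[v,\,\alpha_1v+\alpha_2Ax]$ satisfies $\langle TX,X\rangle\le r|X|^2$ in some equivalent scalar product.*

*Proof.* Use the coordinates $x$ and $w=v-rx$, and put $|X|^2=(Dx,x)+\|w\|^2$. The coordinates of $TX$ are $rx+w$ and $(\alpha_1-r)w-Dx$. The mixed terms cancel, leaving

$$\langle TX,X\rangle=r(Dx,x)+(\alpha_1-r)\|w\|^2\le r|X|^2. \qquad\blacksquare$$

Because these inequalities concern a single step or a single instant, a small nonlinear term can simply be added to them.

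**Lemma 3.** *Let $F(X)=TX+o(\|X\|)$ be defined near zero in a Hilbert space, with $T$ linear and $F(0)=0$.*

*(a) Suppose that $0\le q_0<1$ and that for each $q>q_0$ there is an equivalent norm with $|TX|\le q|X|$. Then, for all $X^0$ in some neighbourhood $U$ of zero, the iterates $X^{n+1}=F(X^n)$ are defined and*

$$\|X^n\|\le C(\varepsilon)\|X^0\|(q_0+\varepsilon)^n\quad\text{for every }\varepsilon>0.$$

*(b) Suppose that $F$ is Lipschitz near zero, that $r_0<0$, and that for each $r>r_0$ there is an equivalent scalar product with $\langle TX,X\rangle\le r|X|^2$. Then, for all $X(0)$ in some neighbourhood $U$ of zero, the equation $\dot X=F(X)$ has a unique solution for $t\ge0$, and*

$$\|X(t)\|\le C(\varepsilon)\|X(0)\|e^{(r_0+\varepsilon)t}\quad\text{for every }\varepsilon>0.$$

*Proof.* It suffices to consider $\varepsilon$ with $q_0+\varepsilon<1$, respectively $r_0+\varepsilon<0$. At first we let the neighbourhood depend on $\varepsilon$.

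(a) Take the norm for $q=q_0+\varepsilon/2$. In a small ball $U_\varepsilon$ of this norm about zero, $|F(X)|\le(q_0+\varepsilon)|X|$. The ball is therefore invariant, and $|X^n|\le(q_0+\varepsilon)^n|X^0|$.

(b) Take the scalar product for $r=r_0+\varepsilon/2$. In a small open ball $U_\varepsilon$ of its norm, $F$ is Lipschitz and $\langle F(X),X\rangle\le(r_0+\varepsilon)|X|^2$. Hence $e^{-2(r_0+\varepsilon)t}|X(t)|^2$ does not increase along the local solution given by Picard's theorem. This solution has bounded velocity and $|X(t)|\le|X(0)|$. At any finite endpoint it therefore has a limit in $U_\varepsilon$ and can be continued.

In both cases equivalence of the norms gives the estimate in $U_\varepsilon$. Now fix one value $\varepsilon_0$ and put $U=U_{\varepsilon_0}$. By the estimate for $\varepsilon_0$, all trajectories from $U$ lie in $U_\varepsilon$ at a common time $N(\varepsilon)$, and until then their norms grow by at most the factor $C(\varepsilon_0)$. Applying the estimate for $\varepsilon$ from that time onwards changes only the constant. $\blacksquare$

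## 2. The convergence theorem, explicit constants

Given $0<m\le M$, put

$$q_1=\max\{|1-\alpha m|,\,|1-\alpha M|\},\qquad b=\max\{|1+\beta-\alpha m|,\,|1+\beta-\alpha M|\},$$

$$q_2=\begin{cases}\sqrt\beta,& b\le2\sqrt\beta,\\[2pt] \tfrac12\big(b+\sqrt{b^2-4\beta}\big),& b>2\sqrt\beta,\end{cases}\qquad r_2=\frac{\alpha_1+\sqrt{\max\{0,\ \alpha_1^2+4\alpha_2m\}}}{2}.$$

By the quadratic formula, $q_2$ is the largest modulus of a root of $\rho^2-(1+\beta-\alpha\lambda)\rho+\beta=0$ for $m\le\lambda\le M$. It is thus the ratio used in [1] (compare [15], Theorem 1.3).

**Theorem 1** (Polyak). *Let $f$ be differentiable near $x^*$, with gradient $P$, and let $P(x^*)=0$. Let $f$ be twice differentiable at $x^*$, so that*

$$P(x^*+y)=Ay+o(\|y\|), \tag{6}$$

*where $A$ is self-adjoint and $m\|y\|^2\le(Ay,y)\le M\|y\|^2$ for all $y$. Then the following statements hold, with $\varepsilon>0$ arbitrary and the neighbourhoods of initial values independent of $\varepsilon$.*

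*(i) The functional $f$ has a strict local minimum at $x^*$.*

*(ii) If $0<\alpha<2/M$, then $q_1<1$, and for $x^0$ near $x^*$ method (3) satisfies*

$$\|x^n-x^*\|\le C(\varepsilon)\|x^0-x^*\|(q_1+\varepsilon)^n.$$

*The least value of $q_1$ is $\bar q_1=(M-m)/(M+m)$, attained at $\alpha=2/(M+m)$.*

*(iii) If $0\le\beta<1$ and $0<\alpha<2(1+\beta)/M$, then $q_2<1$, and for $x^0,x^1$ near $x^*$ method (1) satisfies*

$$\|x^n-x^*\|\le C(\varepsilon)\big(\|x^0-x^*\|^2+\|x^1-x^*\|^2\big)^{1/2}(q_2+\varepsilon)^n.$$

*The least value of $q_2$ is*

$$\bar q_2=\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m},\quad\text{attained at}\quad\alpha=\frac4{(\sqrt M+\sqrt m)^2},\quad\beta=\bar q_2^{\,2}. \tag{7}$$

*Suppose further that $P$ is Lipschitz near $x^*$, as it is when $f$ has a bounded second derivative there.*

*(iv) If $\alpha<0$ and $x(0)$ is near $x^*$, then (4) has a solution for all $t\ge0$, and*

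$$\|x(t)-x^*\|\le C(\varepsilon)\|x(0)-x^*\|e^{(\alpha m+\varepsilon)t}.$$

*(v) If $\alpha_1<0$ and $\alpha_2<0$, then $r_2<0$. For small $x(0)-x^*$ and $\dot x(0)$, equation (2) has a solution for all $t\ge0$, and*

$$\|x(t)-x^*\|\le C(\varepsilon)\big(\|x(0)-x^*\|^2+\|\dot x(0)\|^2\big)^{1/2}e^{(r_2+\varepsilon)t}.$$

*Proof.* Take $x^*=0$. Recall that if $S$ is self-adjoint and $|(Sy,y)|\le s\|y\|^2$ for all $y$, then $\|S\|\le s$. Indeed, for unit vectors $u,v$,

$$4(Su,v)=(S(u+v),u+v)-(S(u-v),u-v)\le4s.$$

(i) For small $x\ne0$ the mean value theorem gives $\theta\in(0,1)$ with

$$f(x)-f(0)=(P(\theta x),x)\ge\theta\,(m-o(1))\|x\|^2>0.$$

(ii) We have $\|I-\alpha A\|\le q_1<1$, so Lemma 3(a) applies with the original norm. From $1-q_1\le\alpha m$ and $\alpha M\le1+q_1$ we get $M/m\le(1+q_1)/(1-q_1)$, that is, $q_1\ge\bar q_1$. Equality holds at $\alpha=2/(M+m)$.

(iii) On the half-line $q>\sqrt\beta$ the function $q+\beta/q$ increases strictly from $2\sqrt\beta$. If $b>2\sqrt\beta$, it takes the value $b$ at $q_2$. Hence, for $q>0$,

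$$q>q_2\iff\beta<q^2\ \text{ and }\ b<q+\beta/q. \tag{8}$$

The last inequality can be written as

$$(1-q)(1-\beta/q)<\alpha m,\qquad\alpha M<(1+q)(1+\beta/q). \tag{9}$$

At $q=1$ these conditions are our assumptions on $\alpha$ and $\beta$, so $q_2<1$.

Put $X^n=[x^{n+1},x^n]$ and $B=(1+\beta)I-\alpha A$, so that $\|B\|\le b$. By (6), method (1) reads $X^{n+1}=TX^n+o(\|X^n\|)$, with $T$ as in Lemma 1. By (8), that lemma applies for every $q>q_2$, and Lemma 3(a) gives the estimate.

If $q_2<q<1$, then $\beta/q<q$, and (9) gives $(1-q)^2<\alpha m$ and $\alpha M<(1+q)^2$. Thus $\sqrt{M/m}<(1+q)/(1-q)$, that is, $q>\bar q_2$. It follows that $q_2\ge\bar q_2$. For the parameters (7) we have $\alpha m=(1-\bar q_2)^2$ and $\alpha M=(1+\bar q_2)^2<2(1+\beta)$. They are therefore admissible, with $b=2\sqrt\beta$ and $q_2=\bar q_2$.

(iv) Since $(\alpha Ax,x)\le\alpha m\|x\|^2$, Lemma 3(b) applies with the original scalar product.

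(v) We have $r_2<0$ because $\alpha_1<0$ and $\alpha_2m<0$. For $X=[x,\dot x]$, equation (2) reads $\dot X=TX+o(\|X\|)$, with $T$ as in Lemma 2. If $r>r_2$, then $r>\alpha_1/2$ and $D\ge cI$, where

$$c=r^2-\alpha_1r-\alpha_2m=\Big(r-\frac{\alpha_1}2\Big)^2-\frac{\alpha_1^2+4\alpha_2m}4>0.$$

Lemmas 2 and 3(b) give the estimate. $\blacksquare$

*Note 1.* If $f$ is quadratic there is no remainder in (6), and the same proof gives the estimates for arbitrary initial values.

*Note 2.* The statement in [1] describes twice differentiability by a second-order expansion of $f$, while its proof uses $A=P'(x^*)$, which is (6). The hypothesis has to be read in the latter sense. For example, $f(x)=x^2/2+x^3\sin(1/x)$, $f(0)=0$, is continuously differentiable and equals $x^2/2+o(x^2)$. Yet $f'$ vanishes at all the points $1/(2\pi j)$, $j=1,2,\ldots$, so methods (1) and (3), started at rest at such a point, never move.

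The proof of Polyak's theorem is now complete. Since the norm in Lemma 1 is explicit, it also supplies the constant and the neighbourhood needed for calculation.

**Theorem 2.** *Under the assumptions of Theorem 1(iii), let $0<\varepsilon<1-q_2$. Suppose that, for $\|y\|\le R$, the gradient $P(x^*+y)$ is defined and*

$$\|P(x^*+y)-Ay\|\le\frac{\varepsilon^2}{4\alpha}\|y\|. \tag{10}$$

*If $d=\|x^0-x^*\|+\|x^1-x^*\|\le\varepsilon R/2$, then method (1) satisfies*

$$\|x^n-x^*\|\le\frac{2d}{\varepsilon}\,(q_2+\varepsilon)^n,\qquad n\ge0.$$

*Proof.* Take $x^*=0$, put $h=\varepsilon/2$, and use the norm of Lemma 1 with $q=q_2+h<1$. Write $\beta=q_2s$ with $0\le s\le q_2$; then $b\le q_2+s$. We have

$$\|K\|\le\frac{q(q_2+s)}{q^2+q_2s}\le\frac{2qq_2}{q^2+q_2^2},$$

because the middle expression increases with $s$. Consequently

$$\sqrt{1-\|K\|^2}\ge\frac{q^2-q_2^2}{q^2+q_2^2}\ge\frac hq.$$

By (5) and the symmetry of $E$,

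$$h\max\{\|u\|,\|v\|\}\le|[u,v]|\le\|u\|+\|v\|.$$

In particular $|X^0|\le d\le hR$. Whenever $|X^n|\le hR$, we have $\|x^{n+1}\|\le R$, and (10) gives

$$|X^{n+1}|\le q|X^n|+h^2\|x^{n+1}\|\le(q_2+\varepsilon)|X^n|.$$

By induction, $h\|x^n\|\le|X^n|\le d\,(q_2+\varepsilon)^n$. $\blacksquare$

As an example, take the parameters (7), put $p=M/m$, and choose $\varepsilon=(1-\bar q_2)/2=1/(\sqrt p+1)$. The coefficient in (10) is then $m/16$. If $f$ has a second derivative with Lipschitz constant $L>0$ on $H$, the left side of (10) is at most $L\|y\|^2/2$, so we may take $R=m/(8L)$. We obtain

$$\|x^n-x^*\|\le2(\sqrt p+1)\,d\,\Big(1-\frac1{\sqrt p+1}\Big)^n\qquad\text{whenever}\quad d\le\frac{m}{16L(\sqrt p+1)}.$$

Explicit local estimates of this kind, for other parameters, were obtained in [7]. We do not claim that this neighbourhood is the largest possible; the size of the region of attraction is studied in [5].

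## REFERENCES

1. Polyak, B.T., Some methods of speeding up the convergence of iteration methods. *Zh. Vych. Mat.*, 4, 5, 791–803, 1964.

2. Lessard, L., Recht, B. and Packard, A., Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26, 1, 57–95, 2016.

3. Habring, A., Lecture notes: convex optimization. arXiv:2607.11664, 2026.

4. Feng, Z. and Yuan, H., Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality. arXiv:2603.21516, 2026.

5. Liu, K., Wu, Q., Sun, Z., Chen, M., Li, S. and Qu, B., Sharp initialization guarantees for the heavy-ball method. arXiv:2610.10369, 2026.

6. Goujaud, B., Scieur, D., Dieuleveut, A., Taylor, A. and Pedregosa, F., Super-acceleration with cyclical step-sizes. arXiv:2106.09687, 2021.

7. Wang, J.-K., Lin, C.-H. and Abernethy, J., A modular analysis of provable acceleration via Polyak's momentum: training a wide ReLU network and a deep linear network. *Proc. ICML*, 2021; arXiv:2010.01618.

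8. Samarskii, A.A., The stability of triple-layer difference schemes. *Dokl. Akad. Nauk SSSR*, 192, 5, 998–1001, 1970.

9. Samarskii, A.A., *The Theory of Difference Schemes*. Marcel Dekker, New York, 2001.

10. Veselić, K., Energy decay of damped systems. arXiv:math/0312376, 2003.

11. Ortega, J.M. and Rheinboldt, W.C., *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York, 1970.

12. Orvieto, A., An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics. arXiv:2301.05799, 2023.

13. Orvieto, A., Heavy-ball acceleration beyond quadratics via Verlet energies. arXiv:2612.10227, 2026.

14. Golub, G.H. and Varga, R.S., Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, I, II. *Numer. Math.*, 3, 147–168, 1961.

15. Kassing, S. and Weissmann, S., Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. arXiv:2410.16849, 2024.
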